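# A Sharp Law for the Anticipation Error of Accelerated Orthogonal Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The Accelerated Orthogonal Least-Squares (AOLS) algorithm of Hashemi and Vikalo selects $L$ columns per iteration, with the aim of anticipating the choices that Orthogonal Least-Squares (OLS) would make one at a time. We determine how accurate this anticipation is. Both algorithms are given the same $n\times m$ Gaussian matrix and the same target vector, independent of the matrix, and are stopped after $T$ columns. For $L\ge2$ and $T$ up to nearly linear in $n$, we show that the selected sets differ in
$$T\sqrt{L/n}+T^2/n$$
columns, up to logarithmic factors, whenever this quantity is polynomially large. The sets coincide when it is polynomially small, so exact anticipation has a threshold at $T^2L=n^{1+o(1)}$. The first term is the price of ranking a batch by outdated scores. The second term does not depend on $L$, because disagreements reproduce themselves. Consequently, selecting two columns at a time is essentially no more faithful to OLS than selecting $T^2/n$ at a time. We apply the law to sparse recovery from noisy measurements.

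## 1 Introduction

Sparse approximation asks for a few columns of a matrix $A\in\mathbb R^{n\times m}$ whose span is close to a vector $y$. It is usually motivated by the model
$$y=Ax+\nu, \tag{1}$$
where $x$ is $k$-sparse and $\nu$ is noise. OLS [1], also known as forward stepwise regression, repeatedly adds the column that most reduces the residual. Hashemi and Vikalo [2] accelerate it by adding the $L$ best columns at once, reasoning that columns which score well now will still score well a few steps later. Earlier work bearing on this premise falls into three groups.

1) *Recovery guarantees.* Multiple selection was introduced for orthogonal matching pursuit in [3, 4] and analyzed for OLS in [2, 5]. These papers give conditions under which the selected set contains the support of $x$. They do not compare it with the set selected sequentially.

2) *Order of selection.* For Gaussian matrices, Tropp and Gilbert [6] give conditions under which a greedy method selects only true columns, and Su [7] locates the first false selection of forward stepwise regression. Both follow a single run up to its first error.

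3) *Instability.* Breiman [8] studied the sensitivity of subset selection to changes in the data, and the review [9] remarks that one altered choice may alter all later ones. In our comparison the data are identical, so any disagreement must be created by the algorithms themselves.

### 1.1 Contributions

Let $D_T$ be the number of columns among the first $T$ chosen by OLS that are missing from the first $T$ chosen by AOLS. We know of no earlier estimate of $D_T$, and we prove matching upper and lower bounds in terms of
$$\Psi=T\sqrt{L/n}+T^2/n .$$
The main theorems take $y$ independent of $A$. This is also the situation in (1) once the support has been found, and it governs the last $(L-1)k$ of the $kL$ selections of AOLS in Corollary 7.2.

The term $T^2/n$ has a simple interpretation. A disagreement in $d$ columns perturbs the normalized scores by about $\sqrt{d/n}$. This changes the status of about $T\sqrt{d/n}$ columns, and the map $d\mapsto T\sqrt{d/n}$ has the attracting fixed point $T^2/n$. The difficulty is that scores are compared with thresholds that depend on the entire history. We handle this by a translation argument that does not require the two runs to have close thresholds.

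Several ingredients have precedents. Huang and Tikhomirov [10] use the conditional independence of unselected vectors to analyze partial pivoting. The union bound behind (6) is a sample compression argument [11]. The competition between a square-root gain and an entropy cost appears in the work of Perkins and Xu [12] on isolated perceptron solutions.

### 1.2 Organization

Section 2 fixes notation and recalls the algorithms. Section 3 describes the selection rule geometrically. Section 4 proves the main results, and Section 5 concludes. The lemmas are proved in the appendices.

## 2 Preliminaries

### 2.1 Notation

Throughout, $n\to\infty$ and $n\le m\le n^\alpha$ for a fixed $\alpha$. We put $\Lambda=\log m$ and assume $2\le L\le n/\Lambda^{13}$. "With high probability" (whp) means with probability tending to one. The letters $C,c$ denote positive absolute constants. Both algorithms are invariant under scaling, so we take $y$ to be a fixed unit vector and the columns $a_j$ to be independent with the standard Gaussian law $\gamma$.

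For a horizon $T$, let
$$\ell=\log(em/T),\qquad \delta=C_1\ell\sqrt{T/n}.$$
We call $T$ *admissible* if $L\mid T$, $n^{1/4}\le T\le n$, and $T\ell^3\le c_0n$. The absolute constant $C_1$ is chosen large, and then $c_0$ is chosen small. Thus $\ell$ is large and $\delta\sqrt\ell$ is small.

A number $d\ge1$ is *sizable* if $\log(em/d)\le4\ell$. This holds whenever $T\le n^{3/4}$, and also whenever $d\ge2^{-16}T^2/(n\ell^{10})$.

Define $z(s)$ by $\Pr\{|\mathcal N(0,1)|>z(s)\}=s/m$, and put $z=z(T)$. If $\varphi$ is the standard normal density, Gaussian tail estimates give, for $T/8\le s\le2T$,
$$z\asymp\sqrt\ell,\quad z(s)=z+O(\ell^{-1/2}),\quad z(T/3)-z(T/2)\ge c\ell^{-1/2},\quad \varphi\big(z+O(\ell^{-1/2})\big)\asymp \frac{T\sqrt\ell}{m}. \tag{2}$$

### 2.2 The OLS and AOLS Algorithms

For a selected set $S$, let $P_S^\perp$ project onto the orthogonal complement of the selected columns, and let $r_S=P_S^\perp y$. An iteration of AOLS adds the $L$ indices $j\notin S$ with the largest values of
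$$|\langle a_j,r_S\rangle|\,/\,\|P_S^\perp a_j\|. \tag{3}$$
The projection is then updated exactly, so the selections are those of multiple OLS [5]. OLS adds one index per iteration. Ties have probability zero.

We write $S_t$ and $S'_t$ for the first $t$ indices chosen by OLS and AOLS, and $D_t=|S_t\setminus S'_t|$. Primed quantities always refer to AOLS and are defined only when $L\mid t$.

## 3 A Geometric Description of the Selection Rule

Decompose a vector as $g=\xi y+h$ with $h\perp y$, and in particular $a_j=\xi_jy+h_j$. Let $Q_S$ project onto the orthogonal complement of $y$ and the selected columns. Define
$$v_S=\frac{r_S}{\|r_S\|^2}-y,\qquad \rho_S(h)=\frac{\|Q_Sh\|}{\sqrt{n-1-|S|}},\qquad \sigma_S(g)=\frac{|\xi+\langle h,v_S\rangle|}{\rho_S(h)} .$$
Since $\|P_S^\perp g\|^2=\langle g,r_S\rangle^2/\|r_S\|^2+\|Q_Sh\|^2$, the *score* $\sigma_S$ ranks columns exactly as (3) does.

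The vector $v_S$ lies in $\operatorname{span}\{h_j:j\in S\}$, and it is the minimum-norm solution of
$$\xi_j+\langle h_j,v\rangle=0,\qquad j\in S. \tag{4}$$
Consequently $v_S$ has orthogonal increments as $S$ grows. Adding one index $j$ produces an increment parallel to $Q_Sh_j$, of length $\sigma_S(a_j)/\sqrt{n-1-|S|}$.

We write $v_t,Q_t,\rho_t,\sigma_t$ for these objects at $S_t$, and use primes at $S_t'$. Let $\lambda_t$ be the score of the column chosen by OLS at $S_t$. Let $\lambda'_t$ be the smallest score in the batch chosen by AOLS at $S'_t$. The *survival region*
$$K_t=\{g:\sigma_s(g)<\lambda_s\text{ for all }s<t\}$$
consists of the vectors that could be appended to $A$ without affecting the first $t$ selections. Put
$$b_s(h)=\lambda_s\rho_s(h)-\langle h,v_s\rangle,\qquad B_t(h)=\min_{s<t}b_s(h).$$
The fiber of $K_t$ above $h$ is then the interval
$$-B_t(-h)<\xi<B_t(h). \tag{5}$$
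The objects $K'_t,b'_s,B'_t$ are defined in the same way.

For a horizon $T$, let $\tau(h)$ be the time $s<T$ minimizing $b_s(h)$. The symbol $\mathbb P_h$ refers to a standard Gaussian $h\in y^\perp$, with $A$ held fixed.

## 4 Analysis of the Anticipation Error

### 4.1 Lemmas

Lemma 1 shows that two runs with similar selections must have similar survival regions.

**Lemma 1.** *Let $\mathcal F_{t,t'}$ record the indices, order and values of the columns in $S_t$ and $S'_{t'}$. Given $\mathcal F_{t,t'}$, the other columns are independent with law $\gamma(\cdot\mid K_t\cap K'_{t'})$. Moreover, whp, for all admissible $T$ and $t<T$, we have $\gamma(K_T),\gamma(K_T')\ge3/4$, $\gamma(K_t\setminus K_{t+1})\le C\Lambda/m$, and*
$$m\,\gamma(K_T\triangle K'_T)\le C\big(\Lambda+D_T\log(em/D_T)\big). \tag{6}$$

Lemma 2 controls scores and thresholds. In either run, let $X_j(t)$ be the inner product of $h_j$ with that run's vector $v$ at time $\min(t,t_j)$. Here $t_j$ is the size of the selected set just before the iteration that adds $j$.

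**Lemma 2.** *Whp the following hold for every admissible $T$ and $t\le T$.*

*(a) Any matrix formed from at most $2T+1$ of the $h_j$ has singular values $\sqrt n\,(1+O(\sqrt{T\ell/n}))$. Also $\|v_t\|^2,\|v'_t\|^2\le CT\ell/n$ and $\max_j|\xi_j|\le C\sqrt\Lambda$.*

*(b) In either run, every nonempty index set $U$ satisfies*
$$\frac1{|U|}\sum_{j\in U}|X_j(t)|\le C\sqrt{\frac{T\ell}{n}\log\frac{em}{|U|}} .$$
*The right side is at most $\delta/2$ if $|U|$ is sizable. All scores of unselected columns are at most $C\sqrt\Lambda$.*

*(c) We have $\min_{t<T}\lambda'_t\ge z(4T/3)-\delta$ and, for $T/4\le s\le T$,*
$$z(4s/3)-\delta\le\min_{t<s}\lambda_t\le z(s/2)+\delta .$$

For $t<T$, put $t_-=L\lfloor t/L\rfloor$ and $t_+=L\lceil t/L\rceil$, and define
$$d_t=\min\{|S_t\setminus S'_{t_-}|,\ |S'_{t_+}\setminus S_t|\},$$
omitting the second entry if $t_+=T$. The first entry is at least $\max(D_{t_-},t-t_-)$, and the second is at least $\max(D_{t_+},t_+-t)$.

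The next two lemmas hold for every admissible $T$ on the events of Lemmas 1 and 2. They convert past disagreements into new ones.

**Lemma 3.** *If $d_t$ is sizable, then $v_t$ is at distance at least $\frac18\sqrt{d_t/n}$ from $\mathcal V=\operatorname{conv}\{v'_s:s<T\}$.*

**Lemma 4.** *We have $\mathbb P_h\{\tau(h)\ge T/4\}\ge1/2$. Suppose that $d$ is sizable and $p=\mathbb P_h\{d_{\tau(h)}\ge d\}\ge e^{-5\ell}$. Then $D_T\ge d^*$ for every sizable $d^*\le pT\sqrt{d/n}\,/\,\ell^4$.*

The last lemma supplies an initial disagreement, even for $L=2$.

**Lemma 5.** *Fix $0<\eta<1/20$. Whp, every multiple $T$ of $L$ in $[n^{1/2+\eta},n^{0.6}]$ satisfies $\mathbb P_h\{L\nmid\tau(h)\}\ge n^{-\eta/2}$.*

Lemmas 1 and 2 are proved in Appendix A, Lemmas 3 and 4 in Appendix B, and Lemma 5 in Appendix C.

### 4.2 Upper bound

**Theorem 6.** *Whp, $D_T\le\Lambda^{10}(1+\Psi)$ for every admissible $T$. If $T=T(n)$ is any multiple of $L$ with $\Psi\le\Lambda^{-8}$, then $S_T=S'_T$ whp.*

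*Proof.* Since $D_T\le T$, we may assume $T\le n/\Lambda^{10}$. Put $\omega(W)=\Lambda^2\sqrt{W/n}$, and note that
$$\Lambda^2\big(1+6T\omega(W)\big)<W/2\qquad\text{if }W\ge\Lambda^9(1+T^2/n). \tag{7}$$
The estimates (8) and (10) below hold whp simultaneously for all horizons and times, by union bounds.

*Scores move slowly.* Let $S$ be a selected set of one run. Let $\tilde S$ be a later selected set of that run, or the union of the two selected sets at the same time. Put $W=|\tilde S\setminus S|$. By (4) and Lemma 2, $\|v_{\tilde S}-v_S\|\le C\sqrt{W\Lambda/n}$.

By Lemma 1, each column $j\notin\tilde S$ has conditional density at most 2 with respect to $\gamma$. Hence
$$|\langle h_j,v_{\tilde S}-v_S\rangle|\le C\Lambda\sqrt{W/n},\qquad \|(Q_S-Q_{\tilde S})h_j\|^2\le CW\Lambda .$$
The second bound shows that $\rho$ changes by $O(W\Lambda/n)$. Therefore, for columns outside the sets involved,
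$$|\sigma_s-\sigma_t|,\ |\sigma'_s-\sigma'_t|\le\omega(|t-s|),\qquad |\sigma_t-\sigma'_t|\le\omega(D_t). \tag{8}$$

*Scores are spread out.* Apply Lemma 2 to single columns. A column of $S_T\cup S'_T$ has score at least $z-O(\ell^{-1/2})$ in either run for as long as that run has not selected it.

Let $I$ be an interval above such a level. Outside probability $m^{-4}$, a Gaussian $h$ has $|\langle h,v_t\rangle|\le1/\Lambda$ and $|\rho_t(h)-1|\le1/\Lambda$. Conditioning on $h$ and using (2) gives
$$\gamma\{\sigma_t\in I\}\le C|I|T\sqrt\Lambda/m+m^{-4}. \tag{9}$$
Lemma 1 and a binomial tail bound, applied to a grid of intervals of length $1/T$, now give
$$\#\{j\notin S_t:\sigma_t(a_j)\in I\}\le\Lambda^2(1+T|I|). \tag{10}$$
The same holds for AOLS.

*Delays are short.* Let $D=\max_{t\le T}D_t$, and let $W$ be a multiple of $L$ with
$$W\ge4(D+L)+\Lambda^9(1+T^2/n).$$
Suppose that one run selects $j$ during $[t,t+L)$, where $L\mid t$, and that the other has not selected it by time $t+W\le T$. Among the $W$ columns that the second run selects during $[t,t+W)$, at least $W-D-L\ge W/2$ are absent from the first run at time $t+L$.

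Each such column lost to $j$ in the first run and beat $j$ in the second. By (8), their scores in the second run at time $t$ lie in an interval of length $6\omega(W)$. This contradicts (7) and (10).

*Counting disagreements.* Fix a multiple $t\le T$ of $L$ and put $t_0=\max(0,t-W)$. We have just shown that $S_{t_0}\cup S'_{t_0}\subset S_t\cap S'_t$. If $i\in S_t\setminus S'_t$ and $j\in S'_t\setminus S_t$, the runs ranked these columns oppositely during $[t_0,t)$. Thus
$$-2\omega(W)\le\sigma_{t_0}(a_i)-\sigma_{t_0}(a_j)\le4\omega(W). \tag{11}$$
By (10), $D\le\Lambda^2(1+6T\omega(W))$. Taking the smallest permitted $W$ yields
$$D\le\Lambda^2+C\Lambda^4\frac{T}{\sqrt n}\Big(\sqrt D+\sqrt L+\Lambda^{9/2}\big(1+T/\sqrt n\big)\Big),$$
and hence $D\le\Lambda^9(1+\Psi)$.

*Exact agreement.* If $\Psi\le\Lambda^{-8}$, we may take $W$ to be the least multiple of $L$ above $4L+10\Lambda^9$, which is deterministic. For a deterministic $t$, consider the gap below the $t-t_0$ largest OLS scores at time $t_0$. If it exceeds $4\omega(W)$, then by (8) OLS selects exactly those columns, and (11) forces $D_t=0$.

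Condition on $\mathcal F_{t_0,0}$ and on those top columns. The rest are independent Gaussians conditioned on a set of measure at least $1/2$. By (9), the gap is at most $4\omega(W)$ with probability at most
$$C\sqrt\Lambda\,T\omega(W)+o(1)\le C\Lambda^7\Psi+o(1)=o(1).$$
Take $t=T$. A time below $n^{1/4}$ is handled as a time $t$ within a horizon in $[n^{1/4},2n^{1/4}]$. ∎

### 4.3 Lower bound

**Theorem 7.** *Fix $\epsilon>0$. Whp, the following hold for every admissible $T$.*

*(a) If $L\ge\Lambda^{10}(1+T^2/n)$ and $T\sqrt{L/n}\ge\Lambda^5$, then $D_T\ge\Lambda^{-5}T\sqrt{L/n}$.*

*(b) If $T\ge n^{1/2+\epsilon}$, then*
$$D_T\ge\frac{T^2}{n\log^{10}(em/T)} .$$

*Proof.* (a) Since $T\ge L$, the hypothesis implies $T\le n/\Lambda^{10}$, so (7)–(10) apply. Let $t\le T-L/2$ and $W=T-1-t$. By (8), the $W$ columns chosen by OLS at times $t,\dots,T-2$ have time-$t$ scores in $[\lambda_{T-1}-2\omega(W),\lambda_t]$. Therefore (7) and (10) give $\lambda_t>\lambda_{T-1}+4\omega(W)$.

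The computation behind (8) also applies to a Gaussian $h$. With $\mathbb P_h$-probability $1-o(1)$, all these $t$ satisfy $\rho_t(h)\ge1/2$ and
$$|\langle h,v_{T-1}-v_t\rangle|+\lambda_{T-1}|\rho_{T-1}(h)-\rho_t(h)|\le\omega(W).$$
Then $b_t(h)>b_{T-1}(h)$, so $\tau(h)>T-L/2$ and $d_{\tau(h)}\ge L/2$. Apply Lemma 4 with $d=L/2$ and $d^*=\Lambda^{-5}T\sqrt{L/n}$. Both are at least $\max(1,T^2/n)$, hence sizable.

(b) We choose a starting time $T_0\ge L$ and a function $G$ such that $D_T\ge G(T)$ on $[T_0,8T_0]$.

If $L>\sqrt n$, take $T_0=\sqrt{nL}/\Lambda^6$ and $G(T)=T^2/(n\ell^{10})$. Part (a) gives $D_T\ge T^2/n$ for all $\sqrt n\le T\le8T_0$.

If $L\le\sqrt n$, take $\eta=\min(\epsilon,0.1)/3$, $T_0=n^{1/2+\eta}$, and
$$G(T)=\min\big\{(T/(8T_0))^4,\ T^2/(n\ell^{10})\big\}.$$
Since $d_t\ge1$ whenever $L\nmid t$, Lemmas 4 and 5 with $d=d^*=1$ give $D_T\ge1\ge G(T)$ on $[T_0,8T_0]$. The second entry of the minimum is the smaller one once $T\ge64n^{1/2+2\eta}$.

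In both cases we now prove $D_T\ge G(T)$ for $T>8T_0$ by induction. If $T/4\le t<T$, then $t_-\ge T/8$. The induction hypothesis at $t_-$, and at $t_+$ when $t_+<T$, gives
$$d_t\ge d:=\max\{1,2^{-16}G(T)\}.$$
Both $d$ and $G(T)$ are sizable, and Lemma 4 applies with $p\ge1/2$. Because $T/\sqrt n\ge\ell^5\sqrt{G(T)}$,
$$pT\sqrt{d/n}\,/\,\ell^4\ge2^{-9}\ell\,G(T)\ge G(T).$$
Hence $D_T\ge G(T)$. ∎

**Corollary 7.1.** *Fix $\epsilon>0$. Whp, every admissible $T$ with $\Psi\ge n^\epsilon$ satisfies*
$$\Lambda^{-16}\,\Psi\le D_T\le2\Lambda^{10}\,\Psi .$$
*For an admissible $T=T(n)$, the two selected sets coincide whp if $T^2L\le n^{1-\epsilon}$, and differ whp if $T^2L\ge n^{1+\epsilon}$.*

*Proof.* The upper bound and the coincidence follow from Theorem 6. If $L\ge\Lambda^{10}(1+T^2/n)$, then $\Psi\le2T\sqrt{L/n}$, and Theorem 7(a) applies. Otherwise $\Psi\ge n^\epsilon$ forces $T\ge n^{1/2+\epsilon/3}$ and $\Psi\le3\Lambda^5T^2/n$, and Theorem 7(b) applies. Finally, $T^2L\ge n^{1+\epsilon}$ implies $\Psi\ge n^{\epsilon/2}$. ∎

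*Remark 1:* For $T\ge n^{1/2+\epsilon}$, all batch sizes from $2$ to $T^2/n$ give the same error up to logarithmic factors. At $T=n^{3/4}$, for example, $T/2$ iterations with $L=2$ and $n^{1/4}$ iterations with $L=\sqrt n$ both miss $n^{1/2+o(1)}$ of the OLS columns.

*Remark 2:* If $m=2n$, as in the recovery comparisons of [2], and $T$ is a small constant multiple of $n$, then $\ell$ is bounded. Theorem 7(b) then shows that a constant fraction of the selections differ.

### 4.4 Noisy measurements

We return to (1), with the normalization of [2].

**Corollary 7.2.** *Let $A$ have independent $\mathcal N(0,1/n)$ entries. Let $x$ be a fixed vector with $k\le n/\Lambda^4$ nonzero entries of magnitude $\mu$, and let $\nu$ be independent of $A$ with $0<\|\nu\|\le\mu$. Fix $L\ge2$ and suppose $L\mid k$. Whp, $k$ iterations of AOLS and $kL$ iterations of OLS both select the entire support of $x$. Their outputs coincide whp if $k\le\sqrt n/\Lambda^9$. If $k\ge n^{1/2+\epsilon}$, then whp $\Lambda^{-11}k^2/n\le D_{kL}\le\Lambda^{11}k^2/n$.*

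*Proof.* Following [6], first run each algorithm on the true columns alone. Their Gram matrix is $I+o(1)$ in operator norm, and the projection of $\nu$ onto their span has norm $o(\mu)$. Hence, if $U$ is the set of remaining true indices and $r$ is the residual, $\|A_U^\top r-x_U\|=o(\mu\sqrt{|U|})$.

It follows that (3) is at least $\mu/4$ for all but $o(|U|)$ indices of $U$. Since $L$ is fixed and divides $k$, these indices fill each iteration. The false columns are independent of this run, and their values of (3) are $O(\mu\sqrt{k\Lambda/n})=o(\mu)$. Thus both algorithms begin by selecting exactly the support.

After projecting out the true columns, there remain $m-k$ independent Gaussian columns in dimension $n-k$ and an independent nonzero target. Apply Theorems 6 and 7(b) with $T=(L-1)k$. ∎

## 5 Conclusions and Future Work

On Gaussian matrices, AOLS anticipates OLS exactly up to $T^2L=n^{1+o(1)}$. Beyond this point its error is $T\sqrt{L/n}+T^2/n$ up to logarithmic factors. Reducing $L$ shrinks the first term, but the second persists even at $L=2$.

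We have not optimized the logarithms, nor located the transition within $\Lambda^{-8}<\Psi<n^\epsilon$. It would also be interesting to treat horizons close to $n$, and signals weak enough that true and false columns compete throughout the run.

## Appendices

### A Proofs of Lemmas 1 and 2

*Lemma 1.* A proposed history is the actual one exactly when the algorithms produce it on the listed columns alone and every other column lies in the resulting region $K_t\cap K'_{t'}$. This gives the conditional law.

Each set of $T$ columns determines a survival region for each algorithm. The actual region therefore has measure below $3/4$ with probability at most $\binom mT(3/4)^{m-T}\le e^{-cm}$.

Given $\mathcal F_{t,0}$, the event $\gamma(K_t\setminus K_{t+1})>p$ requires all remaining columns to avoid the highest-scoring part of $K_t$ of measure $p$. Its probability is at most $e^{-pm/2}$, and we take $p=C\Lambda/m$.

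To prove (6), condition on $\mathcal F_{T,0}$. For a set $E$ of $d\le T$ further columns, let $K'(E)$ be the region produced by AOLS at horizon $T$ on the columns $S_T\cup E$. Put $p_d=C(\Lambda+d\log(em/d))/m$.

Given the columns of $E$, if $\gamma(K_T\setminus K'(E))\ge p_d$, then all other unselected columns lie in $K'(E)$ with probability at most $e^{-p_dm/2}$. A union bound over $E$, $d$ and $T$ shows that whp this never happens. For $E=S'_T\setminus S_T$, however, $K'(E)=K'_T$ contains all the other columns. Thus $\gamma(K_T\setminus K'_T)<p_{D_T}$. Exchanging the two runs completes the proof. ∎

*Lemma 2.* (a) For $s\le p$, the singular values of a $p\times s$ standard Gaussian matrix lie within $\sqrt s+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$ [13]. A union bound gives the first claim. Chi-squared tails and a union bound give $\sum_{j\in U}\xi_j^2\le C|U|\log(em/|U|)$ for all $U$. The other claims follow from this and (4).

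(b) Reveal all $\xi_j$ and $\|h_j\|$; whp $\|h_j\|^2\le2n$. After each iteration, reveal the selected columns, and then the projections of the other $h_j$ onto their span $\operatorname{span}\{h_i:i\in S\}$. All scores are determined by this information. The unrevealed parts of the columns remain independent and uniform on spheres in a space of dimension at least $n/2$.

For such a part $\tilde h$ and a known vector $u$, we have $\mathbb E e^{\langle\tilde h,u\rangle}\le e^{2\|u\|^2}$. Since $v_t$ has orthogonal increments, for fixed $U$, signs and $\theta>0$ the process
$$\exp\Big(\theta\sum_{j\in U}\pm X_j(t)-2\theta^2|U|\,\|v_t\|^2\Big)$$
is a supermartingale, and likewise for AOLS. By the maximal inequality, the signed sum reaches $u$ while $\|v_t\|^2\le V$ with probability at most $e^{-u^2/(8|U|V)}$. Take $V=CT\ell/n$ and sum over sets, signs and horizons. Part (a) gives $\rho_t(h_j)=1+O(\sqrt{T\ell/n})$ for unselected $j$, and the bound on scores follows.

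(c) By Chernoff's bound, $\#\{j:|\xi_j|>z(u)\}$ is within one percent of $u$ for all $T/8\le u\le2T$. So at least $s/4$ columns with $|\xi_j|>z(4s/3)$ are absent from the first $\lceil s\rceil$ selections. By (b), at each time $t<s$ one of them has $|X_j(t)|\le\delta/2$, and hence score at least $z(4s/3)-\delta$. This proves both lower bounds.

Similarly, at least $s/3$ of the first $\lceil s\rceil$ OLS selections have $|\xi_j|\le z(s/2)$. One of them has $|X_j(T)|\le\delta/2$, so it was selected with score at most $z(s/2)+\delta$. ∎

### B Proofs of Lemmas 3 and 4

*Lemma 3.* Let $U$ be a subset of $S_T$ or of $S'_T$ of size $d_t$. In the run that selects it, each $j\in U$ has $|\xi_j|\ge2-|X_j(T)|$. Hence $\sum_U|\xi_j|\ge d_t$. Define the affine function
$$f_U(v)=\frac{\sum_{j\in U}\operatorname{sgn}(\xi_j)\,(\xi_j+\langle h_j,v\rangle)}{\sum_{j\in U}|\xi_j|}.$$
Its gradient has norm at most $2\sqrt{n/d_t}$. By (4) and Lemma 2(b), its value at $v_S$ lies in $[-\delta,1+\delta]$ for any selected set $S$ of either run. The value is zero if $U\subset S$, and at least $1-\delta$ if $U\cap S=\varnothing$.

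Choose $U\subset S_t\setminus S'_{t_-}$ and $U'\subset S'_{t_+}\setminus S_t$ of size $d_t$, and let $f=f_{U'}-f_U$. Then $f(v_t)\ge1-\delta$. On the other hand, $f(v'_s)\le2\delta$ both for $s\le t_-$ and for $s\ge t_+$. The distance is therefore at least $\frac14(1-3\delta)\sqrt{d_t/n}$. If $t_+=T$, only times $s\le t_-$ occur, and we use $f=1-f_U$. ∎

*Typical vectors.* Fix $A$ and a list of at most $m^4$ vectors $u\in y^\perp$ of norm $O(\sqrt\Lambda)$. The list will contain all translations and unit directions used below. Call $h$ *typical* if, for both runs, all $t\le T$ and all listed $u$,
$$|\langle h,v_t\rangle|\le\delta,\qquad|\rho_t(h)-1|\le C\sqrt{\Lambda/n},\qquad|\langle h,u\rangle|+|\langle Q_th,u\rangle|\le C\sqrt\Lambda\,\|u\| .$$
The process $\langle h,v_t\rangle$ has independent increments. Lévy's inequality and Gaussian tails show that $h$ is atypical with probability at most $e^{-10\ell}$.

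For typical $h$, expanding $\|Q_t(h+u)\|^2$ gives, in both runs,
$$b_t(h+u)=b_t(h)-\langle u,v_t\rangle+O(\Lambda\|u\|/n). \tag{12}$$
Also $|b_t(\pm h)-\lambda_t|\le2\delta$. Lemma 2(c) and (2) then imply
$$\tau(h)\ge T/4,\qquad B_s(\pm h)=z+O(\ell^{-1/2})\ \ (T/4\le s\le T),\qquad B'_T(\pm h)\ge z-O(\ell^{-1/2}). \tag{13}$$

*Lemma 4.* The first claim follows from (13). Put $\Delta=\frac18\sqrt{d/n}$. For each $t$ with $d_t\ge d$, let $w_t$ be the unit vector pointing to $v_t$ from its nearest point in $\mathcal V$. By Lemma 3,
$$\langle w_t,v_t-v\rangle\ge\Delta\quad(v\in\mathcal V),\qquad\langle w_t-w_s,v_t-v_s\rangle\ge\Delta\|w_t-w_s\|^2. \tag{14}$$
For the second inequality, write $v_t=\pi_t+\Delta_tw_t$, where $\pi_t$ is the nearest point. Convexity gives $\langle w_t-w_s,\pi_t-\pi_s\rangle\ge0$, and the remaining term equals $\frac12(\Delta_t+\Delta_s)\|w_t-w_s\|^2$.

We study the map
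$$h\mapsto h+u_{\tau(h)},\qquad u_t=\ell^{-1/2}\big(w_t+\tfrac14\Delta v_t\big).$$

*The map loses a bounded factor in density.* The $v_t$ have orthogonal increments and norm at most 1, so they are covered by $1+r^{-2}$ balls of radius $r$. By (14), $\|w_t-w_s\|\le\|v_t-v_s\|/\Delta$, so the $w_t$ are covered by $1+(r\Delta)^{-2}$ such balls. Moreover $\log(1/\Delta)=O(\ell)$.

Dudley's entropy bound and Gaussian concentration [14] now give $\max_t|\langle h,w_t\rangle|\le C\sqrt\ell$ outside probability $e^{-10\ell}$. Let $F$ be the set of typical $h$ satisfying this bound and $d_{\tau(h)}\ge d$. Then $\mathbb P_h(F)\ge p/2$. On $F$, the density ratio $\exp(-\langle h,u_t\rangle-\|u_t\|^2/2)$ is at least $c$.

*The map is at most $C\ell^2$-to-one on $F$.* Suppose $h+u_t=\tilde h+u_s$, where $t=\tau(h)\ne s=\tau(\tilde h)$. Adding the two minimality inequalities and using (12) gives
$$\langle u_t-u_s,v_t-v_s\rangle\le C\Lambda\|u_t-u_s\|/n .$$
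Put $a=\|w_t-w_s\|$ and $b=\|v_t-v_s\|$. By (14), $\Delta(a^2+b^2/4)\le C\Lambda(a+b/4)/n$. Since $b(a+b/4)\le2(a^2+b^2/4)$, we get $b\le C\Lambda/(n\Delta)$.

Every OLS increment has length at least $n^{-1/2}$, so $|t-s|\le nb^2\le C\Lambda^2/d$. This is at most $C\ell^2$, because $\Lambda\le4\ell+\log d$.

*The map separates the two boundaries.* Let $\Gamma=B'_T-B_T$, $h\in F$ and $t=\tau(h)$. By (12) and (14),
$$\Gamma(h+u_t)-\Gamma(h)\ge\min_{s<T}\langle u_t,v_t-v'_s\rangle-O(\Lambda/n)\ge\frac{\Delta}{3\sqrt\ell}.$$
So $|\Gamma|\ge\Delta/(6\sqrt\ell)$ at $h$ or at $h+u_t$. The estimates for $B_T$ and $B_T'$ in (13) hold at both points. By (2) and (5), the fiber of $K_T\triangle K'_T$ above one of them has Gaussian measure at least $c\Delta T/m$.

The three properties together give
$$m\gamma(K_T\triangle K'_T)\ge c\,pT\Delta/\ell^2\ge c\,\ell^2d^*.$$
If $D_T<d^*$, then (6) bounds the left side by $C\ell d^*$. This is impossible because $\ell$ is large. ∎

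### C Proof of Lemma 5

Here $\ell\ge0.4\Lambda$, so atypical vectors have probability at most $m^{-4}$. Write $v_s-v_{s-1}=\beta_se_s$ with orthonormal $e_s$. By Lemma 2, $\beta_s\asymp\beta:=\sqrt{\Lambda/n}$. For typical $h$ we also have $|\rho_s(h)-\rho_{s-1}(h)|\le C\Lambda/n$.

Given a profile $(x_s)$ with $x_0=0$, translation by $u=\sum_s(x_s-x_{s-1})e_s/\beta_s$ lowers each $b_s$ by $x_s+o(\beta)$, by (12). For a set $F$ of typical vectors, the Gaussian density gives
$$\mathbb P_h(F+u)\ge e^{-C\sqrt\Lambda\|u\|}\,\mathbb P_h(F), \tag{15}$$
$$\mathbb P_h(F+u)\ge e^{\|u\|^2/2}\,\mathbb P_h(F)\quad\text{if }\langle h,u\rangle\le-\|u\|^2\text{ on }F. \tag{16}$$
Put $R=\Lambda\beta$ and $H=\kappa\sqrt\Lambda\,\beta$, where $\kappa\in(0,1)$ is a small constant depending on $\alpha$ and $\eta$. Let $J$ be a large integer depending on $\kappa$. Below, $t\ge T/4$.

*Step 1: near-minimizers are rare.* Let $N=\lceil\Lambda^3\rceil$ and use the profile $x_s=4R(1-|s-t|/N)_+$. Then $\|u\|\le C/\sqrt\Lambda$, so (15) loses only a constant factor.

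If $b_t\le B_T+2R$, the translated vector has $|\tau-t|<N$. Summing over $t$ gives
$$\sum_{T/4\le t<T}\mathbb P_h\{b_t\le B_T+2R\}\le C\Lambda^3. \tag{17}$$
If $b_t\le B_{t+1}+2R$, the translated vector has $b_t+R\le B_{t-N}$ and $b_t=z+O(\ell^{-1/2})$. Its fiber in $K_{t-N}\setminus K_{t+1}$ thus has measure at least $cRT/m$. By Lemma 1, this region has measure at most $C\Lambda^4/m$. Hence
$$\mathbb P_h\{b_t\le B_{t+1}+2R\}\le C\Lambda^4/(RT). \tag{18}$$
Since $RT\ge n^\eta$, it follows that $\mathbb P_h\{\tau\ge T-J\}=o(1)$.

For $t<T-J$ and $1\le i\le J$, write $\zeta=v_{t+i}-v_t$ and $Y_{t,i}=\langle h,\zeta\rangle$.

*Step 2: some nearby threshold is not much higher.* We claim that whp each such $t$ has an index $i\le J$ with $L\nmid i$ and $\lambda_{t+i}\le\lambda_t+H$.

Consider $g\in K_{t+1}$ with $\sigma_{t+i}(g)>\lambda_t+H$ and typical $h$. By symmetry, assume $\xi+\langle h,v_{t+i}\rangle>0$. Then
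$$b_t+H/2-Y_{t,i}<\xi<B_{t+1}\le b_t .$$
Typicality gives $Y_{t,i}\le R$. Thus $Y_{t,i}>H/2$, $b_t\le B_{t+1}+R$, and $\xi$ lies in an interval of length $R$ near $z$.

Translation by $-H\zeta/(2\|\zeta\|^2)$ changes $b_s$ by $o(\beta)$ for $s\le t$. By (16) and (18), these $h$ have probability at most $Cm^{-c\kappa^2/i}\Lambda^4/(RT)$. Integrating over $\xi$ gives
$$\gamma\big(K_{t+1}\cap\{\sigma_{t+i}>\lambda_t+H\}\big)\le\Lambda^5m^{-1-c\kappa^2/i}. \tag{19}$$

Both (19) and the bound $\gamma(K_{t+i})\ge1/2$ are determined by $\mathcal F_{t+i,0}$. When they hold, Lemma 1 bounds the conditional probability of $\lambda_{t+i}>\lambda_t+H$ by $2\Lambda^5m^{-c\kappa^2/i}$.

We multiply these bounds over $i\le J$ with $L\nmid i$. The reciprocals of these indices sum to at least $\frac12\log J$, so the product is at most $m^{-3}$ when $J$ is large. A union bound over $t$ proves the claim.

*Step 3: large negative increments rarely follow the minimizer.* Suppose that $h$ is typical, $\tau(h)=t$ and $Y_{t,i}\le-H$. Translation by $H\zeta/\|\zeta\|^2$ changes $b_t$ by $o(\beta)$ and lowers every other $b_s$ by at most $H+o(\beta)$. The image therefore satisfies $b_t\le B_T+2R$.

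By (16) and (17), the total probability of these events, over all $t$ and $i$, is at most $CJ\Lambda^3m^{-c\kappa^2/J}=o(1)$.

*Step 4: moving the minimizer.* We may assume $\mathbb P_h\{L\mid\tau\}\ge1/2$. By (13) and Steps 1 and 3, with probability at least $1/3$ the vector $h$ is typical, $t=\tau(h)$ is a multiple of $L$ in $[T/4,T-J)$, and $Y_{t,i}>-H$ for all $i\le J$.

Let $s=t+i$, with $i$ given by Step 2. Then $L\nmid s$, and
$$b_s-b_t=(\lambda_s-\lambda_t)\rho_s+\lambda_t(\rho_s-\rho_t)-Y_{t,i}\le3H .$$
Translate by the profile that equals $4H$ at $s$ and zero elsewhere. The new minimizer is $s$, and $\|u\|\le C\kappa\sqrt\Lambda$. Each $s$ arises from at most $J$ values of $t$, so (15) gives
$$\mathbb P_h\{L\nmid\tau\}\ge m^{-C\kappa}/(3J).$$
Here $C$ does not depend on $J$. Choosing $\kappa$ with $C\kappa\alpha<\eta/2$ completes the proof. ∎
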